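# Near-optimal multi-link intervention in planar traffic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the network design problem in which a planner with a budget improves any number of links, in order to minimize the total travel time at Wardrop equilibrium. We give a deterministic quasi-polynomial approximation scheme for planar networks with few destinations. The delay functions are polynomials of fixed degree with arbitrary non-negative coefficients, and the support of the equilibrium may change freely. We assume that an intervention divides a delay function by at most $\kappa$. We also assume that every link has a return path, with relative delay and overlap at most $\kappa$, as on symmetric two-way roads. Let $k$ be the number of destinations, and let $n$ bound the number of links, the number of options per link and the spread of the demands. The scheme respects the budget, is within a factor $1+\varepsilon$ of the optimum, and takes time $\exp((\kappa k\varepsilon^{-1}\log n)^{O(1)})$ times a polynomial in the input length. Without planarity the same problem is APX-hard. The main tool is a separator theorem for planar non-linear resistor networks that controls voltages and currents at once.

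## 1 Introduction

When a road is widened, drivers change their routes, and the value of every other possible improvement changes too. Choosing a good set of improvements is therefore a non-convex bi-level program, known as the *network design problem* (NDP) [2, 23]. Cianfanelli, Como, Ozdaglar and Parise [1] argued that the structure of road networks should make it tractable. They expressed the benefit of improving one link through a resistor network, and showed that on grid-like networks the relevant effective resistance can be approximated locally. Their theory requires a single improved link, affine delays, one origin-destination pair, and an equilibrium support that does not move. They leave multiple interventions and multiple pairs as open directions.

In this work we remove these four restrictions on planar networks, under two other assumptions. An intervention may divide the delay function of a link by at most $\kappa$, and every link must have a comparable return path. Our main result (Theorem 2) is a $(1+\varepsilon)$-approximation algorithm for polynomial delays of fixed degree. For polynomially related demands it runs in quasi-polynomial time whenever $\kappa$, $1/\varepsilon$ and the number of destinations are polylogarithmic. The number of origins, the intervention costs, the coefficients of the delays and the level of congestion are unrestricted. Our second result (Theorem 1) is the separator theorem behind the algorithm. It implies that a planar network can be split in a balanced way so that, up to a small error, the two parts interact through polylogarithmically many numbers. Finally, we show that without planarity the problem is APX-hard under the same assumptions (Proposition 2).

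Most algorithms for NDPs are heuristic, take exponential time in the worst case, or seek stationary points; see [23] for a survey and [18, 22] for recent methods. Constant-factor guarantees are given in [19, 11] when all capacity is bought from scratch, and [11] proves that problem APX-hard. The closest work is by Bhaskar, Ligett and Schulman [8]. For a budget and linear expansion costs they obtain the factor $4/3$ for affine delays and $O(p/\log p)$ for degree $p$. Adapting [21], they show that $4/3$ is optimal on general networks with unbounded improvements. They also give an FPTAS for series-parallel networks with one origin-destination pair; see [9] for the related effective resistance problem. We know of no published approximation scheme for a class of networks that contains the planar grids. Many planar approximation schemes decompose a given metric [5, 15]. Here no metric is given, since equilibrium delays can exceed free-flow times by any factor, and the flows must be decomposed together with the delays.

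Several of our tools have precedents. The single-level formulation is a variant of value-function methods [20, 22], and is related to the duality-gap certificates of [16]. Lemma 3 rests on the extremal length duality of Duffin [10]. The principle that wide families of paths cannot cross comes from conformal geometry (see [14]). The proof of Theorem 1 also uses level sets as in Lipton and Tarjan [17], and a parity argument in the manner of Gromov [12]. Guessing coarse data on recursive separators follows Arora [4].

Section 2 states the model, and Section 3 turns the NDP into a single-level problem on potentials. Section 4 presents the separator theorem. Section 5 contains the algorithm and the hardness result. The longer proofs are in the appendices.

### 1.1 Notation

We write $x^+=\max\{x,0\}$, $\varphi^*$ for the convex conjugate of $\varphi$, and $\nu(A)=\sum_{e\in A}\nu_e$. A *box* is a product of closed intervals, some of which may be points. Constants in $O(\cdot)$ depend only on the degree $p\ge1$ of the delay functions.

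## 2 Model and problem formulation

The network is a weakly connected directed multigraph $\mathcal G=(\mathcal N,\mathcal E)$, in which link $e$ goes from $\xi(e)$ to $\theta(e)$. There are $k$ destinations. Each receives given positive demands from any number of origins that can reach it. The users with destination $j$ form commodity $j$. A flow $f=(f_e^j)$ is *admissible* if it is non-negative and each $f^j$ routes the demands of commodity $j$. We set $\bar f_e=\sum_jf_e^j$.

Each link has a finite set of *options*, including a null option $0$. An *intervention* $u$ selects an option $u_e$ for every link. That option has a cost $h_e(u_e)\ge0$ and produces a delay function $\tau_e^{(u)}$. The null option is free and keeps the existing delay $\tau_e$. Let $h(u)=\sum_eh_e(u_e)$. Let $\Phi_e^{(u)}(x)=\int_0^x\tau_e^{(u)}$ and $\Phi_e(x)=\int_0^x\tau_e$ for $x\ge0$, with both equal to $+\infty$ for $x<0$. All data are rational.

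**Definition 1 (Equilibrium and social cost).** A Wardrop equilibrium for $u$ is an admissible flow that uses only paths of minimum delay. Equivalently, it minimizes $\sum_e\Phi_e^{(u)}(\bar f_e)$ [7]. The social cost $C(u)=\sum_e\bar f_e\tau_e^{(u)}(\bar f_e)$ is the same at all equilibria.

**Problem 1.** Given a budget $\bar h\ge0$, minimize $C(u)$ subject to $h(u)\le\bar h$.

We make two assumptions, with a parameter $\kappa\ge1$.

**Assumption 1 (Bounded improvements).** All delay functions are polynomials of degree at most $p$ with non-negative coefficients, and $\tau_e/\kappa\le\tau_e^{(u)}\le\tau_e$ on $\mathbb R_+$.

**Assumption 2 (Return paths).** Every link $e$ has a directed path $R_e$ from $\theta(e)$ to $\xi(e)$ with $\sum_{i\in R_e}\tau_i\le\kappa\tau_e$ on $\mathbb R_+$. No link lies on more than $\kappa$ of these paths.

**Remark 1.** Assumption 2 holds if all roads are two-way with comparable delay functions in the two directions. It also allows one-way streets around blocks of comparable streets. It is used only in Lemma 1, to bound negative voltage drops. It can therefore be omitted if there is one destination and every link carries flow under every intervention, which is a multi-link form of the support assumption of [1].

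Throughout, $n\ge2$ bounds the number of links, the number of options per link, and the ratio of the total demand to the smallest origin-destination demand. Given an accuracy $\varepsilon\in(0,1)$, we enlarge $n$ so that $n\ge\kappa,k,1/\varepsilon$. This does not affect the form of our time bound.

## 3 A single-level electrical formulation

From now on $\mathcal G$ is drawn on the sphere without crossings. Rescale the total demand to $1$. By convex programming, compute an admissible flow $r$ on simple paths whose travel time $\sum_e\bar r_e\tau_e(\bar r_e)$ is at most twice the minimum. If this time is zero, then $C(0)=0$ and we are done. Otherwise rescale it to $1$. Since $\Phi(x)\le x\tau(x)\le(p+1)\Phi(x)$, every $u$ satisfies
$$\frac1{2\kappa}\le C(u)\le p+1. \tag{1}$$

**Definition 2 (Sites and configurations).** A *site* is a node or a face of $\mathcal G$. The sites of a link are its endpoints and the faces on its two sides. A *configuration* $z$ assigns a potential $z_s^j$ to every site $s$ and commodity $j$. It gives link $e$ the currents and voltage drops
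$$f_e^j=r_e^j+z^j_{\mathrm{left}(e)}-z^j_{\mathrm{right}(e)},\qquad t_e^j=z^j_{\xi(e)}-z^j_{\theta(e)} .$$
We write $x_e(z)=(f_e,t_e)\in\mathbb R^{2k}$, and abbreviate $\varphi_e(x_e(z))$ to $\varphi_e(z)$.

Every intervention $u$ has an *equilibrium configuration* $z^u$ in the box $I_0=\{z:|z_s^j|\le(p+1)n\}$. To obtain it, take an equilibrium $f$ on simple paths. The circulation $f^j-r^j$ is the difference of face potentials bounded by $n$. At a node, take the equilibrium travel time to destination $j$, truncated at $(p+1)n$. By (1), the truncation does not affect nodes used by commodity $j$. Hence
$$t_e^j\le\tau_e^{(u)}(\bar f_e),\quad\text{with equality if }f_e^j>0. \tag{2}$$

Let $\eta=\varepsilon/(4p)$ and $\Phi_0=\sum_e\Phi_e(\bar r_e)$. Our single-level objective is the sum over the links of
$$F_e^{u}(f,t)=\Phi_e^{(u)}\big((1+\eta)\bar f\big)+\Phi_e^{(u)*}\big(\max_jt^j\big)-\sum_jr_e^jt^j+\Phi_e(\bar r_e),$$
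with $F_e^u=+\infty$ if some $f^j<0$. The idea is that $C(u)$ is the derivative of the optimal value in Definition 1 under a scaling of all demands. The currents bound this value from above at scale $1+\eta$, and the voltages bound it from below at scale $1$.

To measure perturbations we attach a non-linear resistor to each link. Let $N=n^4$, $\hat g_e(x)=2\kappa|x|\tau_e(|x|)$, and
$$g_e(x)=\min_y\Big\{\hat g_e(y)+\frac{y^2}{2N}+\frac N2(x-y)^2\Big\}.$$
This function is even and convex, and $g_e^*=(\hat g_e+x^2/2N)^*+x^2/2N$. It follows that
$$g_e\le\hat g_e+\frac{x^2}{2N},\qquad g_e^*\le\hat g_e^*+\frac{x^2}{2N}, \tag{3}$$
$$\frac{x^2}{4N}\le g_e(x),\,g_e^*(x)\le Nx^2. \tag{4}$$
Define the energy $H_e(f,t)=\sum_j\big(g_e(f^j)+g_e^*(t^j)\big)$ and the majorant
$$G_e(f,t)=\frac1n+\Phi_e(\bar r_e)+H_e(f,t)+\sum_j\Big(\Phi_e(2kf^j)+\Phi_e^*(t^j)+g_e(r_e^j)\Big).$$
For $\varphi\in\{F_e^u,G_e\}$ and $\rho>0$, the *relaxation* of $\varphi$ is
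$$\varphi^\rho(x)=\min_y\{\varphi(x-\rho y)+\rho H_e(y)\}\le\varphi(x).$$

**Lemma 1.** There is $\Lambda=O(\kappa^2k^{p+1})$, with $\Lambda\ge1$, such that for every intervention $u$:

1. $\sum_eG_e(z^u)\le\Lambda$ and $\sum_eF_e^u(z^u)\le\Phi_0+\eta(1+\varepsilon/2)C(u)$;
2. $\sum_eF_e^{u,\rho}(z)\ge\Phi_0+\eta C(u)-\rho\Lambda$ for every configuration $z$ and every $\rho>0$.

*Proof.* See Appendix B.1. ∎

**Lemma 2.** For $\rho,\sigma>0$:

1. $0\le F_e^{u,\rho}$ and $F_e^{0,\rho}\le G_e^\rho$;
2. $\varphi^{\rho+\sigma}(x+\sigma y)\le\varphi^\rho(x)+\sigma H_e(y)$, so $\varphi^\rho$ is non-increasing in $\rho$;
3. $G_e^\rho(x)\ge1/n+H_e(x/2)$ if $\rho\le1$;
4. $G_e^\rho(x)\le G_e^\rho(x')+G_e^\rho(x'')$ if each coordinate of $x$ lies between those of $x'$ and $x''$.

*Proof.* Young's inequality and $\Phi_e^{(u)}\le\Phi_e$ give $F_e^u\ge0$. The bounds $(1+\eta)\bar f\le2k\max_jf^j$ and $|r_e^jt^j|\le g_e(r_e^j)+g_e^*(t^j)$ give $F_e^0\le G_e$. Relaxation preserves both inequalities. Items 2 and 3 follow from the convexity of $H_e$ and from $G_e\ge1/n+H_e$. Item 4 holds because $G_e^\rho$ is a sum of non-negative convex functions of single coordinates. ∎

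By Lemma 1, it suffices to minimize $\sum_eF_e^{u,\rho}(z)$ jointly over $u$ and $z$, for a small $\rho$. This problem is still non-convex, but links now interact only through the potentials of their common sites.

## 4 Separating planar networks

In this section the $g_e$ may be any even convex functions satisfying (4). The parameters $\Theta$, $\delta$, $\sigma$ and their inverses are polynomially bounded in $n$.

### 4.1 Guards

Each link $e$ gives two undirected *branches*: $e$ itself, joining its endpoints, and the dual branch $e^*$, joining its faces. Let $\chi_e=g_e^*$ and $\chi_{e^*}=g_e$ be their energy functions. A *wire* is a walk along branches, possibly a single site. It lies either in $\mathcal G$ or in the dual of $\mathcal G$.

Fix an energy level $\Theta$ and a probability vector $\nu$ on $\mathcal E$ with $\nu_e\ge1/(3n)$. For $a\in\{e,e^*\}$, define the *length* $\ell_a>0$ by $\chi_a(\ell_a)=\Theta\nu_e$. By (4), all lengths lie between $n^{-O(1)}$ and $n^{O(1)}$.

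**Definition 3 (Guard system).** A guard system of size $K$ consists of at most $K$ wires, called *guards*, each with at most $n$ branches, and of lengths $\lambda\ge\ell$ with $\sum_a\chi_a(\lambda_a)\le K\Theta$. It *stops* a wire $W$ if $W$ shares a site with a guard $\pi$ such that $\ell(\pi)\le4\lambda(W)$.

Guard systems are combined by pooling the guards and taking the maximum of the lengths. Their sizes add. A wire that contains a stopped wire is stopped.

**Example 1.** Take a uniform square grid with quadratic energies, and a vertical strip of relative width $\delta$. Multiply the lengths in the strip by $1/\delta$, and take one primal and one dual path along the strip as guards. This system has size $O(1/\delta)$ and stops every wire across the strip. If the horizontal links conduct much better than the vertical ones, the construction fails, and a horizontal strip should be used instead.

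The next theorem shows that a suitable cut exists for every planar network and all energies.

**Theorem 1.** Let $\delta\le1/100$, and let $\mu\le3\nu$ be a probability vector on $\mathcal E$ with entries at most $1/5$. In polynomial time one can find a partition $\mathcal E=A\cup B\cup Z$ with
$$\mu(A),\mu(B)\ge1/100,\qquad\nu(Z)\le5\delta,$$
and a guard system of size $O(\delta^{-2}\log n)$ that stops every wire from a site of a link in $A$ to a site of a link in $B$.

*Proof.* See Appendix B.2. ∎

### 4.2 Interfaces

Potentials vary little along a guard, so they can be guessed there. Two configurations that nearly agree on the guards can then be glued.

**Proposition 1.** Let $\delta,\sigma\in(0,1)$. Let $X\subseteq\mathcal E$ have more than five links, and let $I\subseteq I_0$ be a box that fixes the potentials at all sites of links outside $X$. For some $K=O(\delta^{-2}\log n)$ depending only on $\delta$ and $n$, one can compute in time $n^{O(kK^2/\sigma)}$ a list of *interfaces* $(A,B,Z,J)$. Each consists of a partition $\mathcal E=A\cup B\cup Z$ and a non-empty box $J\subseteq I$, and the following hold.

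1. *Balance.* $|A\cap X|\ge|X|/100$ and $|B\cap X|\ge|X|/100$.
2. *Gluing.* For all $z',z''\in J$ there are $z\in J$ and vectors $y_e$ with $\sum_eH_e(y_e)\le kK\Theta$ such that $z=z''$ at the sites of $B$, and $x_e(z)-\sigma y_e$ equals $x_e(z')$ on $A$, equals $x_e(z'')$ on $B$, and lies coordinatewise between the two on $Z$. The same holds with $A$ and $B$ exchanged.
3. *Covering.* Let $z\in I$ and $w\in\mathbb R_+^X$ satisfy $H_e(x_e(z)/2)\le w_e$ on $X$ and $w(X)\le\Theta$. Then some interface has $z\in J$ and $w(X\cap Z)\le\delta\Theta$.

*Proof.* See Appendix B.3. ∎

## 5 An approximate solution to Problem 1

### 5.1 Our algorithm

With $K$ as in Proposition 1, set
$$D=\lceil100\ln n\rceil+1,\qquad\delta=\frac{\varepsilon\eta}{128\kappa\Lambda D},\qquad\sigma=\frac{\delta}{kK}.$$
A subproblem consists of a set $X$ of links, a subset $Y\subseteq X$ of *frozen* links, a box $I$ as in Proposition 1, and a depth $d$. Frozen links receive the null option and may belong to several subproblems. The objective is
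$$V^\rho(u,z)=\sum_{e\in X\setminus Y}F_e^{u,\rho}(z)+\sum_{e\in Y}G_e^\rho(z).$$

**Algorithm 1.** $\mathrm{Solve}(X,Y,I,d)$ returns pairs $(u,v)$, where $u$ selects options on $X\setminus Y$ and $v$ is a number.

1. If $|X|\le5$, return $(u,\min_{z\in I}V^{D\sigma}(u,z))$ for every $u$.
2. Otherwise, for every power of two $\Theta\in[1/n,4\Lambda]$ and every interface $(A,B,Z,J)$:
   - Find $z^\circ\in J$ minimizing $\sum_{e\in X\cap Z}G_e^{d\sigma}(z)$.
   - Call $\mathrm{Solve}(X\setminus B,\,(Y\cap A)\cup(X\cap Z),\,I_1,\,d+1)$, where $I_1$ is the set of $z\in J$ that equal $z^\circ$ at the sites of $B$. Make a second call with $A$ and $B$ exchanged.
   - For all answers $(u_1,v_1)$ and $(u_2,v_2)$ to the two calls, record a pair $(u,v)$. Here $u$ is $u_1$ on $A$, $u_2$ on $B$ and null on $Z$, and $v$ is $v_1+v_2+\delta\Theta$ rounded up to a multiple of $\delta/n$.
3. For each recorded value $v$, return one pair $(u,v)$ with the smallest $h(u)$.

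The initial call is $\mathrm{Solve}(\mathcal E,\emptyset,I_0,1)$.

**Theorem 2.** Fix $p$. Let $\mathcal G$ be planar with $k$ destinations, and let Assumptions 1 and 2 hold. In deterministic time
$$\exp\big((\kappa k\varepsilon^{-1}\log n)^{O(1)}\big)$$
times a polynomial in the input length, one can compute a list of interventions $u'$ with estimates $\hat C(u')\ge C(u')$ such that, for every intervention $u$, some listed $u'$ satisfies
$$h(u')\le h(u),\qquad\hat C(u')\le(1+\varepsilon)C(u).$$
In particular, Problem 1 is solved within a factor $1+\varepsilon$ for every budget, without exceeding the budget. The minimum of $C(u)+\alpha h(u)$ is approximated within the same factor for every $\alpha\ge0$.

*Proof.* See Appendix B.4. ∎

**Remark 2.** We describe convex optimizations as exact. By (4) they have polynomially bounded domains and Lipschitz constants, so the ellipsoid method [13] solves them to any inverse polynomial accuracy. This is enough. Definition 3 allows a factor $4$ where the proofs give $2$, and an additive error $\delta/n$ per call of Algorithm 1 changes only constants.

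The theorem also covers the general NDP formulated in [1], when the expansions are bounded.

**Corollary 1.** Under the other hypotheses of Theorem 2, its conclusion holds for the continuous interventions
$$\tau_e^{(u)}(x)=\tau_e(0)+\frac{\tau_e(x)-\tau_e(0)}{1+u_e},\qquad0\le u_e\le\kappa-1,$$
with any non-decreasing, polynomial-time computable costs such that $h_e(0)=0$.

*Proof.* Let $\zeta=\varepsilon\eta2^{-p-2}$, and round each $u_e$ down to a multiple $u'_e$ of $\zeta$. Then $h(u')\le h(u)$ and $\Phi_e^{(u)}\le\Phi_e^{(u')}\le(1+\zeta)\Phi_e^{(u)}$. Therefore
$$\sum_eF_e^{u'}(z^u)\le\sum_eF_e^u(z^u)+\zeta2^{p+1}C(u).$$
Lemma 1 does not use the finiteness of the options, and with $\rho\to0$ it gives $C(u')\le(1+\varepsilon)C(u)$. Apply Theorem 2 to the rounded options and rescale $\varepsilon$. ∎

### 5.2 On the role of planarity

Assumptions 1 and 2 alone do not make the problem easy.

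**Proposition 2.** There is $\varepsilon_0>0$ such that approximating Problem 1 within $1+\varepsilon_0$ on general networks is NP-hard. This holds with one origin-destination pair, linear delays, two-way roads, unit improvement costs, and Assumptions 1 and 2 with $\kappa=2$.

*Proof.* See Appendix B.5. ∎

## 6 Conclusion

With bounded improvements and return paths, the multi-link NDP is APX-hard in general. On planar networks with few destinations and polynomially related demands, it has a quasi-polynomial approximation scheme. The exponent in the running time is large, so this is a result on approximability rather than a practical method. The guarantee concerns the social cost. The gain $C(0)-C(u)$ is approximated only within an additive $\varepsilon C(0)$. We leave open whether polynomial time is possible, and whether one can allow arbitrary one-way links, many destinations, or new roads.

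## References

[1] L. Cianfanelli, G. Como, A. Ozdaglar, F. Parise. Optimal intervention in traffic networks. arXiv:2102.08441, 2021.

[2] M. Abdulaal, L. LeBlanc. Continuous equilibrium network design models. *Transp. Res. B* 13, 1979.

[3] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.

[4] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

[5] S. Arora, M. Grigni, D. Karger, P. Klein, A. Woloszyn. A polynomial-time approximation scheme for weighted planar graph TSP. *SODA*, 1998.

[6] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.* 8, 2012.

[7] M. Beckmann, C. McGuire, C. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[8] U. Bhaskar, K. Ligett, L. Schulman. The network improvement problem for equilibrium routing. arXiv:1307.3794, 2013.

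[9] P. H. Chan, L. C. Lau, A. Schild, S. C. Wong, H. Zhou. Network design for s-t effective resistance. arXiv:1904.03219, 2019.

[10] R. Duffin. The extremal length of a network. *J. Math. Anal. Appl.* 5, 1962.

[11] M. Gairing, T. Harks, M. Klimm. Complexity and approximation of the continuous network design problem. *SIAM J. Optim.* 27, 2017.

[12] M. Gromov. Singularities, expanders and topology of maps. Part 2. *Geom. Funct. Anal.* 20, 2010.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] J. Kahn, M. Lyubich. The quasi-additivity law in conformal geometry. *Ann. of Math.* 169, 2009.

[15] H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072, 2026.

[16] Y. Li, S. Chen, Y. Jin. Certified benefit intervals for network changes under user equilibrium. arXiv:2611.36458, 2026.

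[17] R. Lipton, R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.

[18] O. Livne. A near-linear-time solver for bilevel congestion network design via directed nonlinear Laplacian flow. arXiv:2612.08015, 2026.

[19] P. Marcotte. Network design problem with congestion effects: a case of bilevel programming. *Math. Program.* 34, 1986.

[20] Q. Meng, H. Yang, M. Bell. An equivalent continuously differentiable model and a locally convergent algorithm for the continuous network design problem. *Transp. Res. B* 35, 2001.

[21] T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *J. Comput. Syst. Sci.* 72, 2006.

[22] J. Tian, S. Sun, L. Guo. A value function perturbation approach to continuous network design. arXiv:2612.38737, 2026.

[23] H. Yang, M. Bell. Models and algorithms for road network design: a review and some new developments. *Transport Reviews* 18, 1998.

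## Appendix A. Preliminaries on planar duality

**Tiles.** The medial graph $\mathcal M$ has a vertex at the midpoint of each link, which we identify with the link. It has an edge, called a *side*, for each corner between consecutive links around a node. It is connected, plane and 4-regular. Its open faces, called *tiles*, correspond to the sites. We colour the tiles of nodes black and those of faces white. Each side separates a black tile from a white one. At the midpoint of $e$, the branch $e$ joins the two black tiles and $e^*$ joins the two white tiles.

The planar dual of $\mathcal M$ is the radial graph $\mathcal R$, whose vertices are the sites and whose edges are the sides. By cut-cycle duality, a set of sides has even degree at every site exactly when it is the set $\partial U$ of sides between some $U\subseteq\mathcal E$ and its complement.

**Traces.** A walk in $\mathcal M$ has a black and a white tile beside it at every step. Following these tiles gives two wires, its *traces*. Conversely, every wire from a site of $e$ to a site of $e'$ is a trace of a walk in $\mathcal M$ from $e$ to $e'$, obtained by going around the successive tiles. A guard system *blocks* a walk if it stops both traces. For Theorem 1 it thus suffices to block all walks from $A$ to $B$.

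**Regions.** A *region* is a closed disk or annulus whose boundary avoids the midpoints and crosses sides transversally, polynomially many times. Marked boundary points lie inside tiles. The *cells* of a region are the components of its intersections with the tiles. Each link inside the region joins two black cells and two white cells, and a walk on cells defines a wire. It *joins* two boundary arcs if its end cells meet them. A path on cells can be drawn as a simple arc within its cells and the midpoints that it uses.

A guard system *seals* two boundary arcs if it stops every wire of the region joining them. It is enough to check this for paths. The system then blocks every walk in $\mathcal M$ that runs inside the region from one arc to the other.

A *quadrilateral* is a disk region with its boundary divided into consecutive closed arcs $S_1,S_2,S_3,S_4$. We use two standard facts, which follow from the Jordan curve theorem and the Hex lemma.

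- **(H1)** A wire joining $S_1,S_3$ and a wire joining $S_2,S_4$ share a cell if they have the same colour. Otherwise they pass through a common link.
- **(H2)** If every black wire joining $S_1,S_3$ uses a link of a set $U$, then some white wire joining $S_2,S_4$ uses only links of $U$.

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Let $(f,t)$ be the currents and drops of $z^u$, and let $c_e=\bar f_e\tau_e(\bar f_e)$. By (1), $\sum_ec_e\le\kappa(p+1)$. By (2),
$$t_e^j\le\tau_e(\bar f_e),\qquad-t_e^j=\sum_{i\in R_e}t_i^j\le\sum_{i\in R_e}\tau_i(\bar f_i).$$
A non-negative, non-decreasing $\tau$ satisfies $y\tau(x)\le y\tau(y)+x\tau(x)$ for $x,y\ge0$. Assumption 2 therefore gives
$$y|t_e^j|\le\kappa y\tau_e(y)+c_e+\sum_{i\in R_e}c_i\qquad(y\ge0),$$
that is, $\hat g_e^*(2t_e^j)\le2c_e+2\sum_{i\in R_e}c_i$. Also $\sum_j\hat g_e(f_e^j)\le2\kappa c_e$, and $r$ satisfies the analogous bound. Using (3), $f_e^j,r_e^j\le1$ and $|t_e^j|\le(p+1)n$, we get
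$$\sum_{e,j}\big(g_e(f_e^j)+g_e(r_e^j)+g_e^*(2t_e^j)\big)=O(\kappa^2k). \tag{5}$$
Moreover, $\sum_j\Phi_e(2kf_e^j)\le(2k)^{p+1}c_e$, $\Phi_e^*(t_e^j)\le\Phi_e^*(\tau_e(\bar f_e))\le c_e$, and $\Phi_0\le1$. So we can choose $\Lambda=O(\kappa^2k^{p+1})$ that bounds both (5) and $\sum_eG_e(z^u)$.

Write $\Phi,\tau$ for $\Phi_e^{(u)},\tau_e^{(u)}$. By (2), $\Phi^*(\max_jt_e^j)\le\bar f_e\tau(\bar f_e)-\Phi(\bar f_e)$. Circulations are orthogonal to voltage drops, so $\sum r_e^jt_e^j=\sum f_e^jt_e^j=C(u)$. Hence
$$\sum_eF_e^u(z^u)\le\Phi_0+\sum_e\big(\Phi((1+\eta)\bar f_e)-\Phi(\bar f_e)\big)\le\Phi_0+\eta(1+\eta)^pC(u).$$
Since $(1+\eta)^p\le1+\varepsilon/2$, item 1 follows.

For any $(f',t')\in\mathbb R_+^k\times\mathbb R^k$, convexity and (2) give
$$\Phi((1+\eta)\bar f')\ge\Phi(\bar f_e)+(1+\eta)\sum_jt_e^jf'^j-\bar f_e\tau(\bar f_e),$$
and Young's inequality gives $\Phi^*(\max_jt'^j)\ge\sum_jf_e^jt'^j-\Phi(\bar f_e)$. Thus $F_e^u$ lies everywhere above the affine function
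$$\Phi_e(\bar r_e)-\bar f_e\tau(\bar f_e)+(1+\eta)\sum_jt_e^jf'^j+\sum_j(f_e^j-r_e^j)t'^j.$$
By the same orthogonality, these functions sum to $\Phi_0+\eta C(u)$ at every configuration. Relaxing an affine function lowers it by $\rho$ times the value of $H_e^*$ at its slope. That value is $\sum_j\big(g_e^*((1+\eta)t_e^j)+g_e(f_e^j-r_e^j)\big)$, and its sum over $e$ is at most the left side of (5). This proves item 2. ∎

### B.2 Proof of Theorem 1

We first show that every quadrilateral can be sealed in one of its two directions. We then turn seals into objects that can be chained, and find a closed chain that splits $\mu$.

**Lemma 3.** In every quadrilateral, a guard system of size $4$ seals $S_1,S_3$ or seals $S_2,S_4$.

*Proof.* Call non-negative lengths on the branches of one colour *cheap* if their total energy is at most $\Theta$. The restriction of $\ell$ to either colour is cheap. Let $d_{13}$ be the maximum, over cheap black lengths, of the length of a shortest black wire joining $S_1,S_3$. Define $d_{24}$ likewise. By symmetry assume $d_{24}\le d_{13}$. We seal $S_1,S_3$.

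If $d_{24}=0$, a black cell meets both $S_2$ and $S_4$. If $d_{13}=\infty$, a white cell does, by (H2). In either case (H1) shows that every wire joining $S_1,S_3$ contains that cell, whose site is a guard of length zero. So assume $0<d_{24}\le d_{13}<\infty$.

*Black wires.* Let $\lambda'$ attain $d_{13}$. Some black path $\pi$ joining $S_2,S_4$ has $\ell(\pi)\le d_{24}$. Every black wire $W$ joining $S_1,S_3$ meets $\pi$ and has $\lambda'(W)\ge d_{13}\ge\ell(\pi)$.

*White wires.* By the minimax theorem there is a random black path joining $S_2,S_4$, using link $e$ with probability $P_e$, such that $\sum_eP_e\lambda_e\le d_{24}$ for all cheap black $\lambda$. Set $\lambda''_{e^*}=\Theta P_e/d_{24}$. If black lengths $\lambda$ have energy $s\Theta$, then $\lambda/\max\{1,s\}$ is cheap, so
$$\sum_e\big(\lambda''_{e^*}\lambda_e-g_e^*(\lambda_e)\big)\le\Theta\max\{1,s\}-s\Theta\le\Theta.$$
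Taking the supremum over $\lambda$ shows that $\lambda''$ is cheap. By (H1), every white wire $W$ joining $S_1,S_3$ has $\lambda''(W)\ge\Theta/d_{24}$.

For $y\in(0,d_{13})$, consider the links with exactly one black cell within $\lambda'$-distance $y$ of $S_1$. By (H2), they carry a white path joining $S_2,S_4$. Averaging over $y$ and using Young's inequality, one such path $\pi^*$ has
$$\ell(\pi^*)\le\frac1{d_{13}}\sum_e\ell_{e^*}\lambda'_e\le\frac{2\Theta}{d_{13}}\le2\lambda''(W).$$
It meets $W$ by (H1). The guards $\pi,\pi^*$ with lengths $\max\{\ell,\lambda',\lambda''\}$ form the required system. Both $\lambda'$ and a suitable $\lambda''$ can be found by maximizing a distance over cheap lengths, which is a convex program. ∎

**Definition 4 (Barrier).** A barrier consists of a set $\Gamma$ of sides, a set of links called its *margin*, and a guard system. The system must block every walk in $\mathcal M$ that has both ends outside the margin and uses $\Gamma$ an odd number of times. The *size* of the barrier is that of its system. It *joins* sites $s,s'$ if $\Gamma$ has odd degree in $\mathcal R$ exactly at $s$ and $s'$, or nowhere when $s=s'$.

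Barriers can be added: take the symmetric difference of the sets $\Gamma$, the union of the margins, and the combined system. A single side is a barrier with empty margin, whose guards are its two sites.

**Definition 5 (String).** A string is a set of sites that is connected in $\mathcal R$, together with a margin, such that any two of its sites are joined by a barrier of size $O(\log n)$ with that margin.

**Lemma 4.** Suppose a system of size $4$ seals $S_1,S_3$ in a quadrilateral $Q$. Then there is a string whose tiles meet both $S_2$ and $S_4$, and whose margin is the set of links in $Q$.

*Proof.* We first describe how to *pinch* $S_2$ to a point. Split $S_2$ into $S'$, adjacent to $S_1$, and $S''$, adjacent to $S_3$, each with about half of its crossings of sides. Apply Lemma 3 to the four arcs $S_1,\,S',\,S'',\,S_3\cup S_4$. If $S_1,S''$ is sealed, add $S''$ to $S_3$. Otherwise $S',S_3\cup S_4$ is sealed, and we add $S'$ to $S_1$. In both cases the combined system seals the new pair $S_1,S_3$.

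After $O(\log n)$ steps the remaining arc meets at most two tiles. Add their sites as guards, and divide the arc at a point between $S_1$ and $S_3$. The enlarged arcs now meet at that point and are sealed with size $O(\log n)$. The procedure also works when $S_4$ is a point.

Pinch $S_2$ to a point $a$, and call the enlarged arcs $L$ and $L'$. Take any arc through $Q$ from $L$ to $L'$ that cuts off a disk region $Q'$ containing $a$. The parts of $L$ and $L'$ are sealed in $Q'$, so we can pinch the new arc to a point $b$. The boundary of $Q'$ then consists of two arcs from $a$ to $b$ that are sealed with size $O(\log n)$.

Let $\Gamma$ be the set of sides that one of these two arcs crosses an odd number of times. Consider a walk with ends outside $Q$ that uses $\Gamma$ an odd number of times. It crosses that arc an odd number of times, so one of its passages through $Q'$ runs between the two arcs, and it is blocked. We have thus found a barrier that joins the sites of $a$ and $b$, with margin the links in $Q$.

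Let $U$ be the set of sites joined in this way so far, starting with the site of $a$. Intersect the union of their closed tiles with $Q$, and take the component of $a$. While this component misses $S_4$, the boundary of a thin neighbourhood of it contains an arc from $L$ to $L'$ that avoids the tiles of $U$. That arc supplies a new site.

After $O(n)$ rounds, closed tiles of $U$ connect $a$ to $S_4$. Two touching tiles are adjacent in $\mathcal R$ or have a common neighbour there. Add to $U$ its neighbours in $\mathcal R$, and keep the component of the site of $a$. Any two sites of this set are joined by the sum of at most two of the above barriers and two single sides. ∎

**Lemma 5.** Let $\mathcal X,\mathcal Y$ be disjoint sets of sites, each connected in $\mathcal R$, and let $\beta\in(0,1)$. One can find one of the following:

- a string that meets $\mathcal X$ and $\mathcal Y$ and whose margin has $\nu$-mass at most $\beta$;
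- a guard system of size $O(\beta^{-1}\log n)$ that blocks every walk using both a side of $\mathcal R[\mathcal X]$ and a side of $\mathcal R[\mathcal Y]$.

*Proof.* Take thin neighbourhoods of the drawings of $\mathcal R[\mathcal X]$ and $\mathcal R[\mathcal Y]$. Between them lies an annulus. Its two boundary curves run through tiles of $\mathcal X$ and of $\mathcal Y$ respectively. Every walk in question crosses the annulus, so we try to seal its two boundary curves.

Consider each colour and each of the $O(\log n)$ relevant scales $b\in\{0,\ell_{\min},2\ell_{\min},4\ell_{\min},\dots\}$. Take a maximal family of cell-disjoint paths of that colour that cross the annulus and have $\ell$-length at most $b$. If the family is non-empty, its paths cut the annulus into cyclically ordered *sectors*.

Select one path. From the last selected path, move to the farthest one such that the open gap between them has $\nu$-mass at most $\beta$, or to the next path if there is none. Select it, and continue until the first path is reached again. Two consecutive gaps, together with the path between them, have mass above $\beta$. So $O(1/\beta)$ paths are selected, and each gap is either a single sector or *light*, meaning of mass at most $\beta$.

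Take the selected paths as guards. Push each light gap slightly away from its bounding paths to obtain a quadrilateral, with $S_2$ and $S_4$ on the boundary of the annulus. Apply Lemma 3. If $S_1,S_3$ is sealed, Lemma 4 gives the first outcome. Otherwise add the system that seals $S_2,S_4$.

Suppose the first outcome never occurs. The total size is $O(\beta^{-1}\log n)$. Let $W$ be a path across the annulus, and take a scale $b$ with $\ell(W)\le b\le2\ell(W)$. If $W$ shares a cell with a selected path of its colour and scale, it is stopped. Otherwise it lies in one gap. By maximality it shares a cell with an unselected path of the family, so the gap is not a single sector. The gap is then light, and $W$ joins $S_2,S_4$ in its quadrilateral. So $W$ is stopped. ∎

We now prove the theorem. Let $q=\lceil1/\delta\rceil$ and $\beta=\delta/(8q+4)$, and let $K_1=O(\delta^{-2}\log n)$ be the size in Lemma 5.

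**Step 1: levels.** We maintain a collection of strings. Initially it contains, for each link, the set of its sites, with empty margin. Fix a site $s_0$, and give it level $0$. The *level* of any other site is the least number of strings in a chain from $s_0$ to it, with consecutive strings intersecting. The set $\mathcal X_i$ of sites of level at most $i$ is connected in $\mathcal R$.

Apply Lemma 5 to each $\mathcal X_i$ and each component $\mathcal Y$ of $\mathcal R-\mathcal X_{i+1}$. If a string is returned, add it and start again. This lowers the level of a site, so it happens $O(n^2)$ times. At the end, the second outcome holds for all such pairs.

The level of a link is the least level of its sites. The levels of the sites of one link differ by at most one, and so do the levels of links adjacent in $\mathcal M$. An *$i$-component* is a component of the subgraph of $\mathcal M$ on the links of level at least $i$. For $i\le0$ it is $\mathcal E$.

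Let $P$ be an $i$-component and $P'$ the $(i-2)$-component containing it. The sites of $P$ lie in one component of $\mathcal R-\mathcal X_{i-1}$. A walk from $P$ that leaves $P'$ reaches a link of level $i-3$, whose sites are all in $\mathcal X_{i-2}$. Hence
$$\text{one system of size }K_1\text{ blocks all walks between }P\text{ and }\mathcal E\setminus P'. \tag{6}$$

**Step 2: caps.** A *cap* is any pair of sets $P\subseteq P'$ that satisfies (6), $\nu(P'\setminus P)\le\delta$ and $\mu(P')\le1/2$. Let $i^*$ be the largest index for which some $i^*$-component has $\mu$-mass above $1/2$.

Consider the nested components that contain this one, with indices $i^*,i^*-2,\dots,i^*-2q$. Two consecutive ones differ by $\nu$-mass at most $\delta$. Their complements form a cap whose inner set contains all links of level below $i^*-2q$. Likewise, using the indices $i^*+2q+1,\,i^*+2q-1,\dots,i^*+1$, every $(i^*+2q+1)$-component lies in the inner set of a cap.

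If one of these caps has $\mu(P)\ge1/100$, we finish with $A=P$, $B=\mathcal E\setminus P'$ and $Z=P'\setminus P$. So assume that all of them have $\mu(P')\le1/100+3\delta$. By (6), any set of sides incident to $P$ is a barrier with margin $P'$ and size $K_1$.

Every site $s$ is now joined to $s_0$ by a barrier $\Gamma_s$ made of at most two cap barriers and $4q+2$ string barriers:

- If $s$ has level above $i^*+2q+1$, it is a site of an $(i^*+2q+1)$-component. This component is adjacent to a link of level $i^*+2q$. Sides incident to the component therefore lead from $s$ to a site of level at most $i^*+2q+1$.
- At most $4q+2$ strings then lead to $s_0$ or to a site of level at most $i^*-2q-1$.
- In the latter case, a path inside $\mathcal X_{i^*-2q-1}$ leads to $s_0$. Its sides are incident to links of level below $i^*-2q$, so it is a cap barrier.

**Step 3: parity.** For each side $m$ with sites $s,s'$, the barrier $\Gamma_s+m+\Gamma_{s'}$ has even degrees. It therefore equals $\partial U_m$ for a set with $\mu(U_m)\le1/2$. We claim that $\mu(U_m)\ge1/5$ for some $m$.

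Suppose not. The four sides at a link $e$, counted with multiplicity, form a closed walk in $\mathcal R$. When we add their four barriers, the terms $\Gamma_s$ cancel and $\partial\{e\}$ remains. So the symmetric difference of the four sets $U_m$ is $\{e\}$ or its complement. Its mass is below $4/5$, so it is $\{e\}$. Now add these identities modulo $2$ over all $e$. Each side occurs twice, which gives $\emptyset=\mathcal E$, a contradiction.

Take such an $m$. Its barrier involves at most four caps and $8q+4$ strings, so its size is $O(\delta^{-2}\log n)$. Its margin $T$ satisfies
$$\mu(T)\le4(1/100+3\delta)+3\delta\le19/100.$$
Let $A=U_m\setminus T$. Let $B$ consist of $\mathcal E\setminus(U_m\cup T)$ and the inner sets of these caps. Both sets have $\mu$-mass at least $1/100$. The remaining set $Z$ lies in the string margins and in the sets $P'\setminus P$, so $\nu(Z)\le5\delta$.

A walk from $A$ to the inner set of a cap is blocked by (6). Any other walk from $A$ to $B$ has both ends outside $T$ and uses $\partial U_m$ an odd number of times, so it is blocked too.

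The construction uses polynomially many convex programs and graph searches. Every region is built directly from $\mathcal M$ by a bounded number of cuts along simple arcs, so it has a description of polynomial size. ∎

### B.3 Proof of Proposition 1

**The partitions.** Since $w$ is unknown, we use multiplicative weights [6]. Let $\mu$ be uniform on $X$, and start with weights $q_e=1$. In each round, let $\nu$ be the average of $q/q(\mathcal E)$, $\mu$, and the uniform distribution on $\mathcal E$. Apply Theorem 1 with $\delta/120$ in place of $\delta$, and let $K$ bound the size of the resulting system. Define
$$\phi_e=\frac{24}{\delta}\mathbf 1_{\{e\in Z\}}+\frac1K\sum_{\pi:\,\ell(\pi)>0}\ \sum_{a\in\pi,\ a\in\{e,e^*\}}\frac{\ell_a}{\nu_e\,\ell(\pi)},$$
where $\pi$ ranges over the guards. Then $\sum_e\nu_e\phi_e\le2$. Hence $\phi_e\le6n$ and $\sum_eq_e\phi_e\le6q(\mathcal E)$. Multiply each $q_e$ by $1+\phi_e/(6n)$.

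After $T=n\lceil\ln n\rceil$ rounds,
$$\exp\Big(\frac1{12n}\sum_{\text{rounds}}\phi_e\Big)\le q_e\le n\exp(T/n).$$
So each $\phi_e$ averages at most $24$ over the rounds. For $z$ and $w$ as in item 3, some round therefore has $\sum_{e\in X}w_e\phi_e\le24\Theta$. In that round $w(X\cap Z)\le\delta\Theta$.

**The boxes.** Stay in that round, and fix a commodity $j$ and a guard $\pi$. For a branch $a$ of a link $e\in X$, let $x_a$ be $t_e^j$ if $a=e$ and $f_e^j$ if $a=e^*$. Since $\chi_a(x_a/2)\le w_e$, convexity gives $|x_a|\le2\ell_a(1+w_e/(\Theta\nu_e))$. Summing over these branches of $\pi$,
$$\sum_a|x_a|\le2(1+24K)\,\ell(\pi)\le50K\ell(\pi).$$
Across such a branch, $z^j$ changes by $\pm x_a$ plus a known amount. Across any other branch its change is fixed by $I$. So along $\pi$, the potential $z^j$ is a known sequence plus a polynomially bounded sequence of total variation at most $50K\ell(\pi)$.

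Let $b_\pi=\sigma(\ell(\pi)+\ell_{\min})/16$. The second sequence is within $b_\pi$ of a step function with $O(K/\sigma)$ steps whose values are multiples of $b_\pi/2$. There are $n^{O(K/\sigma)}$ such step functions in the relevant range.

For every round, and every choice of a step function for each guard and commodity, let $J$ be the set of $z\in I$ that satisfy all these approximations. This set is a box, and we list it with the partition of that round if it is non-empty. Items 1 and 3 and the time bound follow.

**Gluing.** Let $z',z''\in J$, treat each commodity separately, and put $\Delta=z'-z''$. On each guard $\pi$ we have $|\Delta|\le\sigma(\ell(\pi)+\ell_{\min})/8$.

Suppose first that $\Delta\ge0$. For a site $s$ define
$$\alpha(s)=\max_W\Big(\min_W\Delta-\frac\sigma2\lambda(W)-\frac\sigma8\ell_{\min}\Big)^+,$$
where $W$ ranges over the wires from a site of $A$ to $s$. Then $0\le\alpha\le\Delta$. At the sites of $A$, the one-site wire gives $\alpha\ge\Delta-\sigma\ell_{\min}/8$. At the sites of $B$ we have $\alpha=0$, because every $W$ meets a guard with $\ell(\pi)\le4\lambda(W)$. Extending $W$ by a branch $a$ from $s$ to $s'$ lowers $\min_W\Delta$ by at most $(\Delta(s)-\Delta(s'))^+$. Hence
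$$\alpha(s)-\alpha(s')\le(\Delta(s)-\Delta(s'))^++\frac\sigma2\lambda_a. \tag{7}$$

For general $\Delta$, apply this construction to $\Delta^+$ and to $(-\Delta)^+$, and let $\alpha$ be the difference of the results. Then $\alpha$ lies between $0$ and $\Delta$, vanishes at the sites of $B$, and is within $\sigma\ell_{\min}/8$ of $\Delta$ at the sites of $A$. It satisfies (7) in both directions with $\sigma\lambda_a$ as the last term.

Set $z=z''+\alpha$. It lies between $z'$ and $z''$, hence in $J$. The assertions of item 2 hold with errors $\sigma y$ such that $|y_a|\le\lambda_a$ for each branch and commodity. Therefore $\sum_eH_e(y_e)\le kK\Theta$. The argument is symmetric in $A$ and $B$. ∎

### B.4 Proof of Theorem 2

Each recursive call keeps at most $99\%$ of $X$, so the depth is at most $D$. Each box passed to a call fixes the sites of the links outside its set $X$, as Proposition 1 requires. We prove two claims by induction from the leaves.

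**Claim 1.** *For each pair $(u,v)$ returned at depth $d$, some $z\in I$ has $V^{(2D-d)\sigma}(u,z)\le v$.*

At a leaf this holds because $2D-d\ge D$. Otherwise the two calls provide $z',z''\in J$, with relaxation $\rho=(2D-d-1)\sigma$. Glue them into $z$ by Proposition 1, and evaluate $z$ with relaxation $\rho+\sigma$.

By Lemma 2, the term of a link in $X\cap A$ or $X\cap B$ exceeds its term in the corresponding call by at most $\sigma H_e(y_e)$. A link in $X\cap Z$ has the null option, so its term is at most
$$G_e^{\rho+\sigma}(z)\le G_e^\rho(z')+G_e^\rho(z'')+\sigma H_e(y_e).$$
Such a link is frozen in both calls, which account for the first two terms on the right. The total is at most $v_1+v_2+\sigma kK\Theta\le v$.

**Claim 2.** *Let $z\in I$ satisfy $\omega:=\sum_{e\in X}G_e^{d\sigma}(z)\le(1+12\delta)^d\Lambda$. For every $u$, the call returns a pair $(u',v)$ with $h(u')\le h(u)$ and*
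$$v\le V^{d\sigma}(u,z)+\epsilon_d\,\omega,\qquad\epsilon_d=(1+15\delta)^{D-d+1}-1.$$

At a leaf this holds because $d\le D$. Otherwise $1/n\le\omega\le2\Lambda$, so the algorithm tries some $\Theta\in[\omega,2\omega]$. By Lemma 2 we may apply the covering property with $w_e=G_e^{d\sigma}(z)$. It gives an interface with $z\in J$ and $w(X\cap Z)\le\delta\Theta$. By minimality, also $\sum_{e\in X\cap Z}G_e^{d\sigma}(z^\circ)\le\delta\Theta$.

Glue $z$ on $A$ with $z^\circ$ on $B$. The result $z_1$ lies in $I_1$. Evaluate the objective of the first call at $(u,z_1)$ with relaxation $(d+1)\sigma$. By Lemma 2, it exceeds the part of $V^{d\sigma}(u,z)$ on $A$ by at most $3\delta\Theta$: the links of $Z$ contribute $2\delta\Theta$, and the gluing error contributes $\delta\Theta$. In the same way, the quantity $\omega_1$ of the first call is at most $w(X\cap A)+3\delta\Theta$. The second call is symmetric.

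All terms are non-negative. So the two objectives sum to at most $V^{d\sigma}(u,z)+12\delta\omega$, and $\omega_1+\omega_2\le(1+12\delta)\omega$. The induction hypothesis applies to both calls. Combining their answers adds at most $\delta\Theta+\delta/n\le3\delta\omega$ to the value. It adds nothing to the intervention cost, since null options are free. The total error is at most
$$15\delta\omega+\epsilon_{d+1}(1+12\delta)\omega\le\epsilon_d\,\omega.$$
Step 3 of the algorithm keeps a pair with the same value and no greater cost. This proves the claim.

**The guarantee.** For a pair $(u',v)$ returned by the initial call, set
$$\hat C(u')=\frac{v-\Phi_0+2D\sigma\Lambda}{\eta}.$$
Claim 1 and item 2 of Lemma 1 give $\hat C(u')\ge C(u')$. Given $u$, apply Claim 2 to $z^u$. Using item 1 of Lemma 1, $\epsilon_1\le30\delta D$, and (1), we obtain a listed $u'$ with $h(u')\le h(u)$ and
$$\hat C(u')\le\Big(1+\frac\varepsilon2\Big)C(u)+\frac{32\delta D\Lambda}{\eta}=\Big(1+\frac\varepsilon2\Big)C(u)+\frac{\varepsilon}{4\kappa}\le(1+\varepsilon)C(u).$$

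**Running time.** Since $\varphi^\rho(x)\le\varphi(0)+\rho H_e(x/\rho)$, the values at the leaves are polynomially bounded. At most $2^D=n^{O(1)}$ leaves contribute to one value, so every returned list has polynomial length. Each call takes time $n^{O(kK^2/\sigma)}$ and makes at most that many recursive calls. The total is $n^{O(Dk^2K^3/\delta)}$, apart from the polynomial cost of arithmetic on the input. Finally, $D$, $K$ and $1/\delta$ are polynomial in $\kappa k\varepsilon^{-1}\log n$. ∎

### B.5 Proof of Proposition 2

Maximum cut on cubic graphs is APX-hard [3]. Take two disjoint copies of a cubic graph, with $M$ vertices in total. Taking opposite sides of a maximum cut in the two copies gives a maximum cut $S^*$ with $|S^*|=M/2$. It satisfies $\mathrm{cut}(S^*)\ge3M/4$.

Add an origin and a destination, with unit demand. Join each of them to every vertex by a two-way road with delay $x$. Replace each edge by a two-way road with delay $x/\vartheta$, for a small rational $\vartheta>0$. Each link leaving the origin can be improved to $x/2$ at unit cost, and the budget is $M/2$. Both assumptions hold with $\kappa=2$.

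Let $S$ be the set of vertices whose link is improved. Put $a_v=2$ on $S$ and $a_v=1$ elsewhere. The equilibrium is the electrical flow, so the social cost is $1/\mathcal K(S)$, where by Dirichlet's principle
$$\mathcal K(S)=\min_\gamma\Big\{\sum_v\big(a_v(1-\gamma_v)^2+\gamma_v^2\big)+\vartheta\sum_{\{v,v'\}}(\gamma_v-\gamma_{v'})^2\Big\}\le M.$$
Write $\gamma_v=a_v/(1+a_v)+y_v$. At $y=0$ the expression equals
$$\mathcal K_0(S)=\frac M2+\frac{|S|}6+\frac{\vartheta}{36}\mathrm{cut}(S).$$
In general it is at least $\mathcal K_0(S)+\sum_v(2y_v^2-\vartheta|y_v|)$. Hence
$$\mathcal K_0(S)-\frac{\vartheta^2M}8\le\mathcal K(S)\le\mathcal K_0(S).$$

A $(1+\vartheta^2)$-approximate solution $S$ has $\mathcal K(S)\ge\mathcal K(S^*)-\vartheta^2M$ and $|S|\le|S^*|$. It follows that $\mathrm{cut}(S)\ge\mathrm{cut}(S^*)-41\vartheta M$. For a small enough constant $\vartheta$, finding such a cut is NP-hard. Take $\varepsilon_0=\vartheta^2$. ∎
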